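# PAC Learning from a Markov Chain: The Mixing Time Is Only a Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

When training examples come from one trajectory of a Markov chain, the standard guarantees multiply the i.i.d. sample complexity by the mixing time $t_{\rm mix}$. For a single hypothesis the right factor is the relaxation time $t_{\rm rel}$, which can be arbitrarily smaller. We determine how the two times govern distribution-free learning. For classes of VC dimension $d\ge4$, the worst-case sample complexity is

$$\Theta\Big(\big(d+\log\tfrac1\delta\big)\Big(\frac{t_{\rm rel}}{\varepsilon^2}+t_{\rm mix}\Big)\Big)$$

in the agnostic case, and the same with $\varepsilon$ in place of $\varepsilon^2$ in the realizable case. The cost of the mixing time is therefore additive and independent of the accuracy. Our learners know neither time, and they handle non-reversible chains, hidden states and arbitrary initial distributions. The additive term cannot be removed: a class of VC dimension 4 is not learnable from chains with a constant spectral gap. Agnostic empirical risk minimization is suboptimal, as it can require $\Omega(d\,t_{\rm mix}/\varepsilon)$ examples.

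## 1 Introduction

Training data are often collected along a single trajectory, such as a crawl of a network, a run of an MCMC sampler, or a log of a system under a fixed policy. The basic model for such data is a Markov chain, and the goal is to predict well under its stationary distribution.

A chain forgets its past on two time scales. After the *relaxation time* $t_{\rm rel}$, every fixed statistic has decorrelated. After the *mixing time* $t_{\rm mix}$, the state itself is close to a fresh sample. The two can be far apart: on a bounded-degree expander, $t_{\rm rel}$ is constant while $t_{\rm mix}$ grows with the size of the graph.

Learning from Markov data has been studied since Aldous and Vazirani (1995), but to our knowledge its sample complexity has not been determined. Finite classes can be learned at a cost that depends only on $t_{\rm rel}$. For VC classes, the known arguments extract nearly independent pieces of the trajectory, and the resulting bounds multiply $t_{\rm mix}$ by a power of $1/\varepsilon$. This leaves two questions. Is the mixing time needed at all? If so, must its cost grow with the accuracy?

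We answer both, with upper and lower bounds that match up to absolute constants (Table 1). Write $k\asymp d+\log(1/\delta)$. In the worst case, order $k\,t_{\rm mix}$ steps are needed even for constant accuracy. From that point on, a trajectory of length $n$ is worth $n/t_{\rm rel}$ independent examples. For example, a finite chain with smallest stationary probability $\pi_{\min}$ needs only $O\big(k\,t_{\rm rel}(\varepsilon^{-2}+\log(1/\pi_{\min}))\big)$ steps, whereas thinning gives the product of the two terms.

The upper bounds cannot be obtained from uniform convergence, since deviations of order $d\,t_{\rm mix}/n$ do occur. Our main tool is an $\varepsilon$-net theorem: just $2d$ independent paths hit all large sets of a VC class as if all their states were independent, up to the factor $t_{\rm rel}$. The lower bound rests on a class built from balls in a high-girth expander.

| | Realizable | Agnostic |
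|---|---|---|
| Thinning (Section 3) | $t_{\rm mix}\frac{k}{\varepsilon}\log\frac{k}{\varepsilon\delta}$ | $t_{\rm mix}\frac{k}{\varepsilon^2}\log\frac{k}{\varepsilon\delta}$ |
| **Upper bound** (Theorems 1 and 2) | $k\big(\frac{t_{\rm rel}}{\varepsilon}+t_{\rm mix}\big)$ | $k\big(\frac{t_{\rm rel}}{\varepsilon^2}+t_{\rm mix}\big)$ |
| **Lower bound** (Theorem 4) | $k\big(\frac{t_{\rm rel}}{\varepsilon}+t_{\rm mix}\big)$ | $k\big(\frac{t_{\rm rel}}{\varepsilon^2}+t_{\rm mix}\big)$ |
| Lower bound for ERM (Theorem 5) | – | $t_{\rm mix}\frac{d}{\varepsilon}$ |

*Table 1: Trajectory length for excess error $\varepsilon$ with probability $1-\delta$, up to absolute constants. ERM stands for empirical risk minimization.*

### 1.1 Related work

**Learning from mixing processes.** The blocking method (Yu 1994) transfers i.i.d. bounds to $\beta$-mixing data, at the price of dividing the sample size by the block length (Karandikar and Vidyasagar 2002; Mohri and Rostamizadeh 2008). For finite chains, Gamarnik (2003) multiplies the i.i.d. sample size by the inverse spectral gap and by a logarithm of the number of states. Similar multiplicative factors appear in online-to-PAC bounds (Abélès, Clerico and Neu 2024). Optimal agnostic learning was recently studied under the different assumption of Dobrushin dependence (arXiv:2612.24970).

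**Weaker dependence conditions.** For a fixed function, concentration depends only on the spectral gap (Lezaud 1998; Paulin 2015). VC classes satisfy a uniform law of large numbers under every ergodic process, without a rate (Adams and Nobel 2010). Learning under $\alpha$-mixing is possible when the marginal distribution is known (Vidyasagar 2005). Corollary 1 shows that no distribution-free rate exists, even under geometric $\alpha$-mixing.

**Moving the mixing time out of the leading term.** Regeneration gives variance-sensitive bounds for empirical processes of Markov chains (Adamczak 2008; Bertail and Portier 2019). These are uniform convergence bounds, so they are subject to Theorem 5. Closest in spirit are Ziemann and Tu (2022) and Ziemann et al. (2024), who confine mixing to a burn-in or a higher-order term for the square loss. They assume moment-equivalence conditions that link the class to the distribution, and we make no such assumption. The multiplicative lower bound of Nagaraj et al. (2020) for least squares is stated in terms of $t_{\rm mix}$ alone and does not separate the two times.

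**Optimal learning from i.i.d. data.** Selecting from an empirical cover goes back to Buescher and Kumar (1996); see also Hopkins et al. (2022). The optimal realizable sample complexity is due to Hanneke (2016). Aden-Ali et al. (2024) showed that a majority of three consistent hypotheses is optimal in expectation, and Rawal and Zhivotovskiy (2026) treated high probability. We use both of these learners. Our contribution to the upper bounds is their analysis on dependent data.

## 2 Setting

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. Let $Z_1,Z_2,\dots$ be a Markov chain on a state space $\Omega$, with kernel $P$, stationary distribution $\pi$ and an arbitrary initial distribution. We take $\Omega$ countable to avoid questions of measurability.

Each state $z$ determines an example $(x(z),y(z))\in\mathcal X\times\{0,1\}$. The learner sees the examples of $Z_1,\dots,Z_n$, but not the states, the kernel or the maps $x,y$. Independent label noise can be included in the state. The error of a classifier is
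$$\mathrm{err}(h)=\pi\{z:h(x(z))\ne y(z)\}.$$
The learner must output $\hat h$ with $\mathrm{err}(\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}(h)+\varepsilon$ with probability at least $1-\delta$. The problem is *realizable* if some $h\in\mathcal H$ has error zero.

Let $\Pi$ be the kernel all of whose rows equal $\pi$. We assume that the positive integers $t_{\rm rel},t_{\rm mix}$ satisfy
$$\|P^{t_{\rm rel}}-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le\tfrac12,\qquad \sup_z\|P^{t_{\rm mix}}(z,\cdot)-\pi\|_{\rm TV}\le\tfrac14 .$$
For a reversible chain, the smallest such $t_{\rm rel}$ is of the order of the inverse absolute spectral gap. After $t$ steps, the total variation distance to $\pi$ is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$ (Levin and Peres 2017). By interpolation between $L^1$ and $L^\infty$, one can always take $t_{\rm rel}\le4t_{\rm mix}$.

**Notations.** Logarithms are natural, and $k=d+\lceil\log(6/\delta)\rceil$. The notation $O(\cdot)$ hides only absolute constants. We write $\pi f$ for the mean of $f$. A chain is *contracting* if $\|P-\Pi\|\le1/2$. A *stationary path* consists of consecutive states of the chain started from $\pi$. We use Sauer's lemma in the following form: a family of VC dimension $d$ has at most $(e(1+V/d))^d$ traces on $V$ points.

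## 3 Warm-up: thinning to independence

Suppose an i.i.d. learner needs $N$ examples. Keep one example every $t_{\rm mix}\lceil\log_2(2N/\delta)\rceil$ steps. The retained sample is within total variation $\delta/2$ of an i.i.d. one, so
$$n=O\big(t_{\rm mix}\,N\log(N/\delta)\big)$$
steps suffice.

This reduction pays a full mixing time for every example, and it must know $t_{\rm mix}$. Most of the discarded data are useful, because the error of any fixed hypothesis can be estimated from one example every $t_{\rm rel}$ steps. Independence is needed only to control the richness of the class. We show next that $O(d)$ independent pieces are enough for that, whatever the accuracy.

## 4 Cover-and-Select

The learner uses one part of the trajectory to replace $\mathcal H$ by a finite subclass, and another part to choose from that subclass. Ties are broken by a fixed rule.

> **Algorithm 1: Cover-and-Select**
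>
> **Input:** the class $\mathcal H$, a trajectory of $n$ examples, and an integer $N\le n/6$.
>
> 1. *Split.* Let $g=\lfloor n/(6N)\rfloor$ and keep the examples at times $g,2g,\dots,6Ng$. Cut them into six consecutive parts of size $N$. Call the second, fourth and sixth parts $T_1,T_2,T_3$.
> 2. *Cover.* For each labeling that $\mathcal H$ induces on the instances of $T_1$, put one hypothesis with that labeling into $\mathcal H_0$.
> 3. *Select.* Return a hypothesis in $\mathcal H_0$ with the fewest mistakes on $T_2$.

**Theorem 1.** *Let $N\ge96k$ and $n\ge\max\{6Nt_{\rm rel},\,1152\,k\,t_{\rm mix}\}$. With probability at least $1-\delta$, Algorithm 1 returns $\hat h\in\mathcal H$ with*
$$\mathrm{err}(\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}(h)+O\big(\sqrt{k/N}\big).$$

Taking $N\asymp k/\varepsilon^2$ gives the agnostic bound in Table 1. This choice uses no information about the chain.

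*Proof sketch (full proof in Appendix B).* The retained chain is contracting. By a regeneration argument, $T_1$ contains $m\ge2d$ independent stationary paths of a common length $b$, with $M=mb\asymp N$. The learner does not know where they are.

The main step is to show that, for every family $\mathcal C$ of VC dimension $d$,
$$\Pr\big[\text{all }m\text{ paths avoid some }C\in\mathcal C\text{ with }\pi(C)\ge\eta\big]\le\big(240(1+M/d)\big)^d e^{-M\eta/8}.\tag{1}$$
Up to constants, this is the classical bound for $M$ independent points. Ordinary symmetrization does not give it, because swapping $m$ paths with ghost paths gains at most a factor $2^{-m}$.

We instead give each path about $e^{b\eta/4}$ ghosts. By contraction, a path avoids a fixed set of mass $\eta$ with probability at most $e^{-b\eta/2}$, so symmetrization now gains $e^{-mb\eta/4}$. The additional ghosts increase the number of traces by a factor of about $e^{db\eta/4}$. The gain dominates once $m\ge2d$, and this condition is the source of the burn-in.

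By (1), $\mathcal H_0$ contains a hypothesis within distance $O(\frac kN\log\frac Nk)$ of a nearly optimal one. Since $\mathcal H_0$ is small and nearly independent of $T_2$, contraction alone gives uniform convergence over it. ∎

### 4.1 Handling the realizable case

In the realizable case, (1) shows that every consistent hypothesis has error $O(\frac kN\log\frac Nk)$. To remove the logarithm, we split the data as in Algorithm 1, run ERM over $\mathcal H$ on each of $T_1,T_2,T_3$, and return the majority vote.

**Theorem 2.** *In the realizable case, under the conditions of Theorem 1, the majority vote has error $O(k/N)$ with probability at least $1-\delta$.*

*Proof sketch.* Inequality (1) has a local form. Inside a fixed region $R$, the factor $1+M/d$ improves to $1+M\pi(R)/d$. Hence the error set of ERM cannot concentrate on any fixed region. A $k$-th moment computation then shows that two independent error sets overlap in mass $O(k/N)$. ∎

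### 4.2 Chains that do not mix uniformly

Many chains on unbounded spaces have a spectral gap but no finite worst-case mixing time. For a stationary chain, mixing on average is enough. Let
$$\beta(t)=\sum_z\pi(z)\,\|P^t(z,\cdot)-\pi\|_{\rm TV}$$
be its $\beta$-mixing coefficient.

**Theorem 3.** *Suppose the chain is stationary and $\beta(t)\le\delta/(16d)$. Then Theorems 1 and 2 hold with the condition $n\ge1152\,k\,t_{\rm mix}$ replaced by $n\ge96\,d\,t$.*

The burn-in is again independent of the accuracy.

## 5 Lower bounds and additional results

**Lower bound.** Both terms in our bounds are necessary, including for improper and randomized learners.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $d\ge4$, some class of VC dimension $d$ has the following property. For all $\varepsilon,\delta\le c$ and all $t_{\rm mix}\ge2t_{\rm rel}$, a learner that succeeds on every chain with these parameters needs*
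$$n\ge c\,k\,(t_{\rm rel}/\varepsilon^2+t_{\rm mix}).$$
*In the realizable case it needs $n\ge c\,k\,(t_{\rm rel}/\varepsilon+t_{\rm mix})$. The hard chains are finite, reversible, stationary and fully observed.*

*Proof sketch (full proof in Appendix C).* The first term comes from a chain that repeats i.i.d. examples. For the second, take a random walk on a high-girth expander that jumps to a uniform vertex about once every $t_{\rm mix}$ steps. Its relaxation time is 1, yet a trajectory with fewer than $r$ jumps stays inside $r$ balls of negligible mass.

We give the vertices random names and labels so that the examples in these balls reveal nothing about the label of a distant vertex. The resulting class has VC dimension at most $2r+2$. The reason is that among any three points of a tree, one lies in every ball that contains the other two. ∎

**A spectral gap is not enough.** The same construction without jumps gives the following.

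**Corollary 1.** *There is a class of VC dimension 4 with the following property. For every $n$ and every learner, there is a realizable, stationary, reversible chain with absolute spectral gap at least $1/2$ on which the learner has error above $1/4$ with probability at least $1/6$.*

The $\rho$- and $\alpha$-mixing coefficients of these chains at lag $t$ are at most $2^{-t}$. So finite VC dimension, which guarantees distribution-free learning under a given $\beta$-mixing rate, does not guarantee it under a given $\rho$- or $\alpha$-mixing rate.

**ERM versus Cover-and-Select.** For i.i.d. data, ERM attains the optimal agnostic sample complexity. For Markov data it does not.

**Theorem 5.** *Let $d\ge4$, $\varepsilon\le1/15$ and $n\le d\,t_{\rm mix}/(450\varepsilon)$. There are a class of VC dimension at most $d$ and a stationary reversible chain with parameters $t_{\rm rel}=1$ and $t_{\rm mix}$ such that, with probability at least $1/2$, every empirical risk minimizer has excess error above $\varepsilon$.*

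For $t_{\rm mix}\asymp\varepsilon^{-2}$ and constant $\delta$, ERM can thus need order $d/\varepsilon^3$ examples, while Algorithm 1 needs $O(d/\varepsilon^2)$.

**Bounded losses.** Theorem 1 extends to losses $\ell(h,w)\in[0,1]$ of pseudo-dimension $d$. Attach to each example $w$ an independent $u$ uniform on $\{0,\frac1N,\dots,\frac{N-1}N\}$, which changes neither time. Then run Algorithm 1 on the classifiers $\mathbb 1\{u<\ell(h,w)\}$ with all labels zero. The error of such a classifier is within $1/N$ of the risk of $h$.

**What remains open.** Our results are statistical, and we make no claim about running time. Theorem 4 is a worst-case statement over classes with $d\ge4$. Some classes, such as finite ones, can be learned from stationary data with no dependence on $t_{\rm mix}$. We do not know how to characterize them.

## References

- Abélès, B.; Clerico, E.; and Neu, G. 2024. Online-to-PAC generalization bounds under graph-mixing dependencies. arXiv:2410.08977.
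- Adamczak, R. 2008. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.*
- Adams, T.; and Nobel, A. 2010. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.*
- Aden-Ali, I.; Høgsgaard, M. M.; Larsen, K. G.; and Zhivotovskiy, N. 2024. Majority-of-three: The simplest optimal learner? *COLT*.
- Ajtai, M.; Komlós, J.; and Szemerédi, E. 1987. Deterministic simulation in LOGSPACE. *STOC*.
- Aldous, D.; and Vazirani, U. 1995. A Markovian extension of Valiant's learning model. *Inform. Comput.*
- Anthony, M.; and Bartlett, P. 1999. *Neural Network Learning: Theoretical Foundations*.
- Bertail, P.; and Portier, F. 2019. Rademacher complexity for Markov chains: Applications to kernel smoothing and Metropolis–Hastings. *Bernoulli*.
- Buescher, K.; and Kumar, P. R. 1996. Learning by canonical smooth estimation. *IEEE Trans. Automat. Control*.
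- Fan, J.; Jiang, B.; and Sun, Q. 2021. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *JMLR*.
- Gamarnik, D. 2003. Extension of the PAC framework to finite and countable Markov chains. *IEEE Trans. Inform. Theory*.
- Hanneke, S. 2016. The optimal sample complexity of PAC learning. *JMLR*.
- Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- Hopkins, M.; Kane, D.; Lovett, S.; and Mahajan, G. 2022. Realizable learning is all you need. *COLT*.
- Karandikar, R.; and Vidyasagar, M. 2002. Rates of uniform convergence of empirical means with mixing processes. *Statist. Probab. Lett.*
- Komlós, J.; Pach, J.; and Woeginger, G. 1992. Almost tight bounds for $\varepsilon$-nets. *Discrete Comput. Geom.*
- León, C.; and Perron, F. 2004. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.*
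- Levin, D.; and Peres, Y. 2017. *Markov Chains and Mixing Times*, 2nd ed.
- Lezaud, P. 1998. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*
- Lubotzky, A.; Phillips, R.; and Sarnak, P. 1988. Ramanujan graphs. *Combinatorica*.
- Mohri, M.; and Rostamizadeh, A. 2008. Rademacher complexity bounds for non-i.i.d. processes. *NeurIPS*.
- Murdoch, D.; and Green, P. 1998. Exact sampling from a continuous state space. *Scand. J. Statist.*
- Nagaraj, D.; Wu, X.; Bresler, G.; Jain, P.; and Netrapalli, P. 2020. Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*.
- Nummelin, E. 1978. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*.
- Paulin, D. 2015. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*
- Rawal, D.; and Zhivotovskiy, N. 2026. Majority-of-three is optimal. Preprint.
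- *Uniform convergence and optimal agnostic learning under Dobrushin dependence*. 2026. arXiv:2612.24970.
- Vidyasagar, M. 2005. Convergence of empirical means with alpha-mixing input sequences, and an application to PAC learning. *CDC*.
- Yu, B. 1994. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*
- Ziemann, I.; and Tu, S. 2022. Learning with little mixing. *NeurIPS*.
- Ziemann, I.; Tu, S.; Pappas, G.; and Matni, N. 2024. Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss. *ICML*.

## A Tools for stationary paths

### A.1 A single path

Bounds of the following type are standard (Ajtai, Komlós and Szemerédi 1987; Lezaud 1998). We include a proof by the operator comparison of León and Perron (2004) and Fan, Jiang and Sun (2021).

**Lemma 1.** *Let $Z_1,\dots,Z_b$ be a stationary path of a contracting chain.*

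*(a) The path avoids a set $C$ with probability at most $e^{-b\pi(C)/2}$.*

*(b) If $|f|\le1$, $\pi f=0$, $\pi f^2\le v\le1$ and $|\theta|\le1/8$, then $\mathbb E\,e^{\theta\sum_t f(Z_t)}\le e^{4\theta^2vb}$. Consequently, for $s>0$, with probability at least $1-2e^{-s}$,*
$$\Big|\frac1b\sum_tf(Z_t)\Big|\le4\sqrt{vs/b}+16s/b .$$

*Proof.* Let $q(\phi)=\frac12\big((\pi\phi)^2+\pi\phi^2\big)=(\pi\phi)^2+\frac12\|\phi-\pi\phi\|^2$. Contraction and Cauchy–Schwarz give
$$|\langle\phi,P\phi'\rangle|\le|\pi\phi|\,|\pi\phi'|+\tfrac12\|\phi-\pi\phi\|\,\|\phi'-\pi\phi'\|\le\sqrt{q(\phi)q(\phi')} .$$
For bounded $w\ge0$, let $D$ denote multiplication by $\sqrt w$, and let $\Lambda=\sup_{\|\phi\|=1}q(D\phi)$. Then $\|DPD\|\le\Lambda$. Taking $\phi$ proportional to $\sqrt w$ shows that $\pi w\le\Lambda$. Therefore
$$\mathbb E\prod_{t\le b}w(Z_t)=\big\langle\sqrt w,(DPD)^{b-1}\sqrt w\big\rangle\le\Lambda^b .$$

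For (a), take $w=\mathbb 1_{\Omega\setminus C}$. By Cauchy–Schwarz, $\Lambda\le\frac12(1-\pi(C))+\frac12=1-\pi(C)/2$.

For (b), take $w=e^{\theta f}$ and $\kappa=4\theta^2v\le1/16$. The function $\psi(u)=e^u/(2-e^u)$ has $\psi(0)=1$, $\psi'(0)=2$, and $\psi''\le12$ on $(-\infty,1/8]$. Hence
$$\pi\frac{w}{2e^\kappa-w}=\pi\,\psi(\theta f-\kappa)\le1-2\kappa+6(\kappa/4+\kappa^2)\le1 .$$
For $\|\phi\|=1$, Cauchy–Schwarz now gives
$$(\pi D\phi)^2\le\pi\big((2e^\kappa-w)\phi^2\big)=2e^\kappa-\pi(w\phi^2).$$
Thus $\Lambda\le e^\kappa$. The tail bound follows from Markov's inequality with $|\theta|=\min\{1/8,\sqrt{s/(4vb)}\}$. ∎

### A.2 Nets from few paths

Large ghost samples were used by Komlós, Pach and Woeginger (1992) to sharpen constants for independent points. Here the number of ghosts is exponential in the expected number of visits made by one path.

**Lemma 2.** *Let $W_1,\dots,W_m$ be independent stationary paths of length $b$ of a contracting chain, and let $M=mb$. Let $\mathcal C$ be a family of subsets of $\Omega$ with VC dimension at most $d$. If $m\ge2d$, then for every $R\subseteq\Omega$ and $\eta>0$,*
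$$\Pr\big[\exists C\in\mathcal C:\ \pi(C\cap R)\ge\eta\text{ and every }W_i\text{ avoids }C\cap R\big]\le\Big(240\Big(1+\frac{M\pi(R)}d\Big)\Big)^de^{-M\eta/8}.$$

*Proof.* Replace $\mathcal C$ by $\{C\cap R:C\in\mathcal C,\ \pi(C\cap R)\ge\eta\}$, and call the event in question $B$. Put
$$u=b\eta/4,\qquad K=\lceil1+e^u\rceil\le3e^u .$$
Form an $m\times K$ array of independent stationary paths whose first column is $W_1,\dots,W_m$. Let $B'$ be the event that some $C\in\mathcal C$ is avoided by the whole first column, and by at most a fraction $e^{-u}(1+1/m)$ of the array.

*Step 1: $\Pr[B]\le2\Pr[B']$.* Condition on a first column in $B$ and fix a witness $C$. By Lemma 1(a), each other path avoids $C$ independently with probability at most $e^{-2u}$. A binomial variable is at most its mean plus one with probability at least $1/2$. In that case, the fraction of the array that avoids $C$ is at most
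$$\frac{m+m(K-1)e^{-2u}+1}{mK}=e^{-2u}+\frac{1-e^{-2u}}K+\frac1{mK}\le e^{-u}\Big(1+\frac1m\Big).$$
The last step uses $(1-e^{-2u})/(1+e^u)=e^{-u}-e^{-2u}$.

*Step 2: symmetrization.* Permuting each row uniformly and independently preserves the law of the array. Fix the array, and fix a set $C$ avoided by at most a fraction $e^{-u}(1+1/m)$ of it. The probability that the permuted first column avoids $C$ is the product of the $m$ row fractions. By the AM–GM inequality, this is at most $e^{-um}(1+1/m)^m\le e^{1-um}$.

Let $V$ be the total number of visits to $R$ in the array. Which paths avoid $C$ depends only on the trace of $C$ on these visits. By Sauer's lemma,
$$\Pr[B']\le e^{1-um}\,e^d\;\mathbb E(1+V/d)^d .$$

*Step 3: the number of traces.* Let $A=KM\pi(R)$. Apply Lemma 1(b) to each path with $f=\mathbb 1_R-\pi(R)$ and $\theta=1/8$. This gives $\mathbb Ee^{V/8}\le e^{A/4}$, so $\mathbb Ee^{(V-2A)_+/8}\le2$. Moreover,
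$$1+\frac Vd\le\Big(8+\frac{2A}d\Big)\Big(1+\frac{(V-2A)_+}{8d}\Big).$$
Therefore
$$\mathbb E(1+V/d)^d\le2(8+2A/d)^d\le2\big(8e^u(1+M\pi(R)/d)\big)^d .$$

Combining the three steps,
$$\Pr[B]\le4e\,\big(8e(1+M\pi(R)/d)\big)^d\,e^{-u(m-d)} .$$
Finally, $32e^2\le240$ and $u(m-d)\ge um/2=M\eta/8$. ∎

### A.3 Independent paths inside one trajectory

The next lemma applies splitting (Nummelin 1978) to a chain of blocks. It also uses the observation of Murdoch and Green (1998) that the state just before a regeneration is exactly stationary.

**Lemma 3.** *Let a stationary chain have mixing time at most $\tau$. On an extended probability space there are independent stationary paths $W_1,W_2,\dots$ of length $\tau$ such that, for every $m$, with probability at least $1-e^{-m}$ all of $W_1,\dots,W_m$ occur within the first $24\tau m$ states of the chain.*

*Proof.* Restrict to the support of $\pi$. Let
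$$a(z,z')=\min\{1,P^\tau(z,z')/\pi(z')\},\qquad \bar a(z')=\sum_z\pi(z)a(z,z').$$
By the definition of mixing time, $\sum_{z'}\pi(z')a(z,z')\ge3/4$ for every $z$, and so $\pi\bar a\ge3/4$. Since $st\ge s+t-1$ for $s,t\in[0,1]$,
$$P^{2\tau}(z,z')\ge\pi(z')\sum_w\pi(w)a(z,w)a(w,z')\ge\pi(z')\big(\bar a(z')-\tfrac14\big).$$
The right side does not depend on $z$, and its positive part has total mass at least $1/2$.

Let $B_j$ be the block of $\tau$ states that starts at time $3\tau(j-1)+1$. The blocks form a Markov chain whose stationary law $\tilde\pi$ is that of a stationary path. Consecutive blocks are more than $2\tau$ steps apart. So the block kernel can be written as $\frac12\nu+\frac12Q$, with a fixed distribution $\nu$ and a kernel $Q$.

Generate each transition with an independent fair coin, using $\nu$ on heads and $Q$ on tails. Stationarity gives $\tilde\pi=\frac12\nu+\frac12\tilde\pi Q$, and iterating yields
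$$\tilde\pi=\sum_{j\ge0}2^{-j-1}\nu Q^j .$$

Let $W_i$ be the block just before the $(i+1)$-st head. It arises from a fresh draw from $\nu$ followed by $j$ steps of $Q$, where $j$ has probability $2^{-j-1}$. Hence the $W_i$ are independent with law $\tilde\pi$.

By Hoeffding's inequality, the first $8m$ coins contain at least $m+1$ heads with probability at least $1-e^{-m}$. In that case $W_1,\dots,W_m$ are among $B_1,\dots,B_{8m}$. ∎

## B Full proofs of the upper bounds

### B.1 The good event

Under the conditions of Theorem 1, $g\ge t_{\rm rel}$ and $g\ge n/(12N)$. The retained chain, with kernel $P^g$, is therefore contracting. Its mixing time is at most
$$\tau=\lceil t_{\rm mix}/g\rceil\le1+\frac{12Nt_{\rm mix}}n\le\frac N{48k}.$$
From now on, paths refer to this chain, and we identify each $T_i$ with its sequence of states.

Each $T_i$ is preceded by $N$ discarded steps. So the law of $(T_1,T_2,T_3)$ is within total variation $3\cdot2^{-48k}\le e^{-k}$ of that of three independent stationary paths. We pay this probability and assume that they are exactly independent and stationary.

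Let $m=\lfloor N/(24\tau)\rfloor\ge2k$ and $M=m\tau$, so that $N/48\le M\le N$. Apply Lemma 3 independently to each $T_i$, and let $G_i$ be the event that $T_i$ contains its $m$ independent paths. The good event $G_1\cap G_2\cap G_3$ fails with probability at most $3e^{-2k}\le e^{-k}$.

Since $(1+s/d)^d\le(1+s/k)^k$ for $s\ge0$, Lemma 2 gives the following. For every fixed $\mathcal C$ of VC dimension at most $d$, every $R$ and every $\eta>0$,
$$\Pr\big[G_i\text{ holds and }T_i\text{ avoids some }C\in\mathcal C\text{ with }\pi(C\cap R)\ge\eta\big]\le\Big(240\Big(1+\frac{M\pi(R)}k\Big)\Big)^ke^{-M\eta/8}.\tag{2}$$
We apply (2) to families $\{\{z:h(x(z))\ne f(z)\}:h\in\mathcal H\}$ with a fixed $f:\Omega\to\{0,1\}$. These have VC dimension at most $d$.

### B.2 Proof of Theorem 1

Fix $h^*\in\mathcal H$ whose error is within $1/N$ of the infimum. Let $\tilde h\in\mathcal H_0$ agree with $h^*$ on $T_1$, and let $\widehat{\rm err}$ denote the empirical error on $T_2$. Then
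$$\mathrm{err}(\hat h)-\mathrm{err}(h^*)\le\underbrace{\pi\{z:\tilde h(x(z))\ne h^*(x(z))\}}_{(A)}+2\underbrace{\max_{h\in\mathcal H_0}|\widehat{\rm err}(h)-\mathrm{err}(h)|}_{(B)} .$$

**Bounding term (A).** The path $T_1$ avoids the set in (A). Apply (2) with $R=\Omega$. On $G_1$, outside an event of probability $e^{-k}$,
$$(A)\le\frac{8k}M\Big(1+\log\big(240(1+M/k)\big)\Big)=O\big(\sqrt{k/N}\big).$$

**Bounding term (B).** Condition on $T_1$. By Sauer's lemma, $|\mathcal H_0|\le(e(1+N/k))^k$. Lemma 4 below, applied to the error sets of $\mathcal H_0$, gives $(B)=O(\sqrt{k/N})$ outside an event of probability $e^{-k}$.

The total failure probability is at most $4e^{-k}\le\delta$. ∎

**Lemma 4.** *Let $N\ge2k$, and let $\mathcal C$ have VC dimension at most $d$ and at most $(e(1+N/k))^k$ members. Let $\hat\pi$ be the empirical measure of a stationary path of length $N$ of a contracting chain. With probability at least $1-e^{-k}$,*
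$$\max_{C\in\mathcal C}|\hat\pi(C)-\pi(C)|=O\big(\sqrt{k/N}\big).$$

*Proof.* Let $J=\lceil\log_2(N/k)\rceil$ and $\mathcal C_J=\mathcal C$. For $0\le j<J$, let $\mathcal C_j$ be a maximal $2^{-j}$-separated subfamily under the distance $\pi(C\triangle C')$. By Haussler (1995), an $\eta$-separated family of VC dimension $d$ has at most $e(d+1)(2e/\eta)^d$ members. Together with the assumption on $|\mathcal C|$, this gives $\log|\mathcal C_j|=O(k(j+1))$ for all $j\le J$.

Link each member of $\mathcal C_j$ to a nearest member of $\mathcal C_{j-1}$, where $\mathcal C_{-1}=\{\emptyset\}$. A link $(C,C')$ at level $j$ has $\pi(C\triangle C')\le2^{1-j}$. Apply Lemma 1(b) to half of the centered function $\mathbb 1_C-\mathbb 1_{C'}$, with $v=2^{-j}$ and $s=\log|\mathcal C_j|+k+j+2$.

The failure probabilities sum to at most $\sum_j2e^{-k-j-2}\le e^{-k}$. Summing along the links, every $C\in\mathcal C$ then satisfies
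$$|\hat\pi(C)-\pi(C)|\le\sum_{j=0}^JO\Big(\sqrt{\frac{2^{-j}k(j+1)}N}+\frac{k(j+1)}N\Big)=O\Big(\sqrt{\frac kN}+\frac{k(J+1)^2}N\Big).$$
The last expression is $O(\sqrt{k/N})$. ∎

### B.3 Proof of Theorem 2

Let $E_i\subseteq\Omega$ be the error set of the hypothesis trained on $T_i$ if $G_i$ holds, and let $E_i=\emptyset$ otherwise. These random sets are i.i.d. By realizability, $T_i$ avoids $E_i$.

Put $\mu=\frac M{8k}\pi$. Since $240\cdot8\le e^8$, inequality (2) gives, for all $R$ and $s>0$,
$$\Pr[\mu(E_i\cap R)\ge s]\le(1+\mu(R))^k\,e^{-k(s-8)}.\tag{3}$$
By Lemma 5 below and Markov's inequality, all three pairs satisfy $\mu(E_i\cap E_j)\le162e$, outside an event of probability $3e^{-k}$.

On the good event, the majority errs only on these intersections. Its error is then at most $3\cdot162e\cdot8k/M=O(k/N)$. The total failure probability is at most $5e^{-k}\le\delta$. ∎

The remaining lemma is the majority-of-three argument (Aden-Ali et al. 2024; Rawal and Zhivotovskiy 2026). We give it in a form that uses only (3), and we claim no novelty for it.

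**Lemma 5.** *If $E_1,E_2$ are i.i.d. random sets that satisfy (3) for a finite measure $\mu$, then $\mathbb E\,\mu(E_1\cap E_2)^k\le162^k$.*

*Proof.* Let $A$ be an event of probability $e^{-k\sigma}>0$, and let $p(z)=\Pr[z\in E_1\mid A]$. Integrating (3) gives, for every $R$,
$$\int_Rp\,d\mu=\mathbb E[\mu(E_1\cap R)\mid A]\le9+\sigma+\log(1+\mu(R))\le9+\sigma+4\mu(R)^{1/4}.$$
Take $R=\{p\ge t\}$ with $0<t\le1$. The left side is at least $t\mu(R)$, so
$$\mu\{p\ge t\}\le\max\big\{2(9+\sigma)/t,\ (8/t)^{4/3}\big\}\le2(9+\sigma)\,t^{-4/3}.$$
It follows that
$$\int p^{3/2}d\mu=\int_0^1\tfrac32t^{1/2}\mu\{p\ge t\}\,dt\le18(9+\sigma)\le162\,\Pr[A]^{-1/(2k)}.\tag{4}$$

Now define
$$I_j=\int\Pr[z_1,\dots,z_j\in E_1]^{\,3/2+j/(2k)}\,d\mu(z_1)\cdots d\mu(z_j),\qquad I_0=1.$$
Integrate over $z_j$ using (4) with $A=\{z_1,\dots,z_{j-1}\in E_1\}$ and the bound $p^{3/2+j/(2k)}\le p^{3/2}$. This gives $I_j\le162\,I_{j-1}$. By independence, $I_k=\mathbb E\,\mu(E_1\cap E_2)^k$. ∎

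### B.4 Proof of Theorem 3

Only Section B.1 changes. By induction on $j$, any $j$ pieces of a stationary chain that are at least $t$ steps apart are within total variation $(j-1)\beta(t)$ of independent pieces.

The three parts $T_i$ are at least $Ng\ge n/12\ge t$ original steps apart, so making them independent costs $2\beta(t)$. Inside each part, take $m=2d$ paths of length $b=\lfloor N/(4d)\rfloor$, separated by gaps of the same length. Each gap spans at least $bg\ge n/(96d)\ge t$ original steps.

Couple these paths to independent ones, and let $G_i$ be the event that the coupling in $T_i$ succeeds. Then (2) holds with $M=2db\in[N/4,N]$. The couplings fail with total probability at most $(2+6d)\beta(t)\le\delta/2$. The other events in Section B.2 or B.3 have probability at most $3e^{-k}\le\delta/2$. ∎

## C Full proofs of the lower bounds

### C.1 The chain

Fix $n$, and let $r=\lfloor d/2\rfloor-1$. For $d\ge4$ we have $r\ge d/5$.

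There are arbitrarily large 18-regular graphs, with girth tending to infinity, whose random walk kernel $Q$ satisfies $\|Q-\Pi\|\le2\sqrt{17}/18<1/2$. These are the non-bipartite graphs of Lubotzky, Phillips and Sarnak (1988) with $p=17$. Take one with girth above $8n$ and vertex set $V$. Below, $o(1)$ refers to $|V|\to\infty$ with all other parameters fixed.

For $a\in[0,1]$, let $P=(1-a)Q+a\Pi$, started from the uniform distribution $\pi$. We call a step that uses $\Pi$ a *jump*. This chain is reversible and contracting. If $a=1-4^{-1/t_{\rm mix}}$, then its mixing time is at most $t_{\rm mix}$, and $a\le(\log4)/t_{\rm mix}$.

A *ball* always has radius $n$. A list of vertices is *separated* if its pairwise distances exceed $4n$. The *centers* of a trajectory are its initial vertex and the destinations of its jumps. The trajectory lies in the balls around its centers. Given the jump times, the centers are independent and uniform, so they are separated with probability $1-o(1)$.

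**Lemma 6.** *Let $u_1,u_2,u_3$ lie in a common ball, and let $\mathrm{dist}(u_1,u_2)$ be the largest of their pairwise distances. Then every ball that contains $u_1$ and $u_2$ also contains $u_3$.*

*Proof.* Let $c$ be the center of such a ball. All four points are within distance $2n$ of $u_1$. As the girth exceeds $8n$, their distances equal those in the breadth-first tree rooted at $u_1$. The four-point inequality for trees gives
$$\mathrm{dist}(c,u_3)+\mathrm{dist}(u_1,u_2)\le\max\big\{\mathrm{dist}(c,u_1)+\mathrm{dist}(u_2,u_3),\ \mathrm{dist}(c,u_2)+\mathrm{dist}(u_1,u_3)\big\}.$$
The right side is at most $n+\mathrm{dist}(u_1,u_2)$. ∎

### C.2 The class

A *pattern* is a separated list $F=(c_1,\dots,c_j;v_F)$ with $1\le j\le r$. Let $U(F)$ consist of the balls around $c_1,\dots,c_j$ together with the single vertex $v_F$. These pieces are more than $2n$ apart from each other.

Let $\omega$ assign a bit $\omega_F$ to every pattern. Under $\omega$, the vertex $v$ has the instance and label
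$$x_\omega(v)=\big(v,\ (\omega_F)_{F:\,v\notin U(F)}\big),\qquad y_\omega(v)=\bigoplus_{F:\,v_F=v}\omega_F .$$
The domain is the finite set of all such instances. Define $h_\omega(x_\omega(v))=y_\omega(v)$ for every $v$, and let $h_\omega$ be zero on all other instances.

**Lemma 7.** *There is no set $S$ of at least $2r+3$ instances on which the hypotheses $h_\omega$ realize the all-ones labeling and every labeling with exactly one zero. In particular, their VC dimension is at most $2r+2\le d$.*

*Proof.* Suppose such a set exists, and let $h_\omega$ equal one on all of it. Then $S=\{x_\omega(v):v\in S_0\}$ for some $S_0\subseteq V$ with $|S_0|=|S|$.

Fix $v\in S_0$, and let $h_{\omega'}$ vanish on $S$ exactly at $x_\omega(v)$. For every other $u\in S_0$ we must have $x_{\omega'}(u)=x_\omega(u)$. So every pattern $F$ with $\omega'_F\ne\omega_F$ satisfies $S_0\setminus\{v\}\subseteq U(F)$.

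Either the instance or the label of $v$ differs between $\omega$ and $\omega'$. In the first case, one of these patterns has $v\notin U(F)$. In the second case, one of them has $v_F=v$. Thus each $v\in S_0$ has a pattern $F_v$ such that
$$S_0\setminus\{v\}\subseteq U(F_v),\quad\text{and }v\text{ lies in none of the balls of }F_v .$$

Take any one of these patterns. Its balls, at most $r$ in number, contain at least $2r+1$ points of $S_0$. So three of these points, $u_1,u_2,u_3$, share a ball. Order them as in Lemma 6.

The points $u_1,u_2$ lie in $U(F_{u_3})$, are distinct, and are within distance $2n$. They therefore lie in the same ball of $F_{u_3}$. By Lemma 6 that ball contains $u_3$, a contradiction. ∎

**Lemma 8.** *If $|V|$ is large enough in terms of $n$ and $r$, then for every $a$ and every learner there is an $\omega$ such that, on $n$ steps of the chain with examples $(x_\omega,y_\omega)$,*
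$$\Pr[\mathrm{err}(\hat h)>1/4]\ge\tfrac16\Pr[\text{fewer than }r\text{ jumps}].$$

*Proof.* Draw $\omega$ uniformly. Condition on the vertices visited, the jump times and the learner's randomness, all of which are independent of $\omega$. Suppose there are $j\le r$ centers $c_1,\dots,c_j$ and that they are separated.

For a $1-o(1)$ fraction of the vertices $v$, the list $F=(c_1,\dots,c_j;v)$ is a pattern. Flipping $\omega_F$ changes no instance in $U(F)$, and it changes the label of $v$ only. The training examples and the instance $x_\omega(v)$ thus stay the same, while $y_\omega(v)$ flips. So the learner errs at $v$ with conditional probability exactly $1/2$.

For large $|V|$, the conditional expected error is therefore at least $2/5$. The error then exceeds $1/4$ with conditional probability at least $(2/5-1/4)/(3/4)=1/5$. Given fewer than $r$ jumps, the centers are separated with probability at least $5/6$. This proves the bound on average over $\omega$, and hence for some $\omega$. ∎

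### C.3 Proof of Theorem 4 and Corollary 1

Take the disjoint union of the domains of Section C.2 over all $n$, together with $d$ further points that carry all $2^d$ labelings. Extend every hypothesis by zero outside its own part, and let $\mathcal H$ be the resulting class.

A shattered set lies in one part, and every nonzero labeling of it comes from that part. By Lemma 7, $\mathcal H$ has VC dimension exactly $d$.

**The mixing term.** Let $a=1-4^{-1/t_{\rm mix}}$, $\varepsilon\le1/4$ and $\delta<1/12$. We apply Lemma 8 in two ways.

- If $n\le r\,t_{\rm mix}/3$, the expected number of jumps is below $r/2$. So there are fewer than $r$ jumps with probability at least $1/2$, and the learner fails with probability at least $1/12$.
- There are no jumps with probability at least $4^{-n/t_{\rm mix}}$. So the learner fails with probability at least $4^{-n/t_{\rm mix}}/6$.

A successful learner therefore needs
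$$n\ge t_{\rm mix}\max\big\{r/3,\ \log_4(1/(6\delta))\big\}=\Omega(k\,t_{\rm mix}),$$
even in the realizable case. Taking $a=0$ and $d=4$ in Lemma 8 proves Corollary 1.

**The relaxation term.** For any distribution $\pi$ of examples on the $d$ shattered points, let $P=(1-a)I+a\Pi$ with $a=1-2^{-1/t_{\rm rel}}$. This reversible chain has relaxation time at most $t_{\rm rel}$ and mixing time at most $2t_{\rm rel}\le t_{\rm mix}$.

With probability at least $1/2$, a stationary trajectory of length $n$ uses at most $1+2n/t_{\rm rel}$ independent draws from $\pi$. This event does not depend on the values drawn. By simulating the trajectory conditioned on it, a learner for the chain yields an i.i.d. learner with $1+2n/t_{\rm rel}$ examples and failure probability at most $2\delta$.

For $\varepsilon,\delta$ below an absolute constant, an i.i.d. learner needs $\Omega(k/\varepsilon^2)$ examples in the agnostic case and $\Omega(k/\varepsilon)$ in the realizable case (Anthony and Bartlett 1999, Chapter 5). Hence $n=\Omega(k\,t_{\rm rel}/\varepsilon^2)$ and $n=\Omega(k\,t_{\rm rel}/\varepsilon)$, respectively.

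The larger of the mixing and relaxation terms is at least half their sum, which completes the proof. ∎

### C.4 Proof of Theorem 5

Use the chain of Section C.1 with $a=1-4^{-1/t_{\rm mix}}$. The instances are the vertices, and all labels equal one. Fix a set $A\subseteq V$ with $2\varepsilon\le\pi(A)\le3\varepsilon$. The class consists of $\mathbb 1_A$ and the indicators of all unions of at most $r$ balls with separated centers.

If one of these unions contains $2r+1$ points, then three of them share a ball. By separation and Lemma 6, every union that contains the farthest two also contains the third. The unions thus have VC dimension at most $2r$, and the whole class has VC dimension at most $2r+1\le d$.

Let $s=\min\{n,\lceil r\,t_{\rm mix}/6\rceil\}$. The assumptions give $s\ge15\varepsilon n$. The expected number of jumps among the first $s$ states is below $r/4$. So with probability at least $3/4-o(1)$, one union contains all of these $s$ states. By Markov's inequality, the whole trajectory visits $A$ at least $s$ times with probability at most $3\varepsilon n/s\le1/5$.

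Hence, with probability at least $3/4-1/5-o(1)\ge1/2$, some union makes strictly fewer training mistakes than $\mathbb 1_A$. Every empirical risk minimizer is then a union of balls and has error $1-o(1)$, while $\mathrm{err}(\mathbb 1_A)\le1-2\varepsilon$. For large $|V|$, the excess error is above $\varepsilon$. ∎
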